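# Optimal Per-Token Rates for Exponential Family Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Bidirectional attention models are trained by predicting each observation from all the others. The generalization guarantee for exponential family attention (EFA) counts each training sequence as one sample, whatever its length. This paper determines what the observations inside a sequence are worth. We prove an oracle inequality for maximum pseudo-likelihood that holds for *every* joint distribution of $N$ observations, even when they form a single sequence. It requires no mixing, no correct specification, and no compatibility among the model's conditionals. For norm-bounded attention models with metric entropy $H$, the estimation error is of order $(H/N)\log(eN/H)$ when the nonlinearities are analytic, and $(H/N)^{2s/(2s+1)}$ when they have $s$ bounded derivatives. Matching lower bounds show that every exponent, and the logarithm, is optimal. In particular, the activation function affects the rate: a model with four ReLU units can be polynomially harder to learn than any fixed-size, norm-bounded GELU model.

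## 1 Introduction

Self-attention (Vaswani et al., 2017) predicts an observation by aggregating its context with learned weights. Wibisono and Wang (2025) let its output be the natural parameter of an exponential family, which yields models for baskets, ratings, and spatial measurements. Many such data have no natural order. The model is then bidirectional: it is fitted by masking each observation in turn and maximizing the pseudo-likelihood of Besag (1975).

How much data does this take? Given $F$ independent sequences of length $I$ and a class of metric entropy $H$, Theorem 2 of Wibisono and Wang (2025) bounds the excess loss by about $\sqrt{H/F}$. Their temperature experiment thus counts as 186 samples, although it contains 8,184 training observations. A single spatial field counts as one sample, however large it is.

One would like to replace $F$ by $N=FI$. For a unidirectional model, the centered losses are martingale differences, and standard arguments give the rate $H/N$ on the training contexts. A bidirectional model has no such structure, because every target is also context for the other predictions. Moreover, its conditionals usually belong to no joint distribution, so it is unrealistic to assume that the data were drawn from the model.

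**Per-token rates.** We show that, for any data distribution, the risk on the training contexts is at most a constant times the approximation error plus the following estimation error.

| Nonlinearities in the network | Optimal estimation error |
|---|---|
| Lipschitz (e.g., ReLU) | $(H/N)^{2/3}$ |
| $s$ bounded derivatives | $(H/N)^{2s/(2s+1)}$ |
| Analytic (e.g., softmax, GELU, layer normalization) | $(H/N)\log(eN/H)$ |

The exponents are those of nonparametric regression, but here they arise even for a class of two models. The bound extends to new contexts, obtained from the data by $T$ sweeps of Gibbs sampling, at an additional cost of $TH/N$.

**Consequences for EFA.** A norm-bounded analytic model with $p$ parameters has estimation error $O(p\log^2N/N)$, even when $F=1$. We also obtain guarantees for the excess loss on independent test data, for generating from the fitted conditionals, and for recovering which context observations are relevant.

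**Ingredients of the proof.** There are three. (1) Attention averages over positions, so its interactions of each order are summable uniformly in the sequence length. (2) After the true Gibbs sampler has run from the training data for a short time, a typical observation carries almost no information about the estimator given its context. (3) A reverse Poincaré inequality, valid under any distribution, shows that the pseudo-likelihood ratio changes little during that time. The rate comes from balancing (2) against (3).

**This work.** Section 2 defines the model, Section 3 gives examples, and Section 4 isolates the property of attention that we use. Section 5 states the guarantees. Earlier work is discussed in Appendix A, and all proofs follow it.

## 2 Bidirectional exponential family attention

We first describe the model (Section 2.1) and then the risk (Section 2.2).

### 2.1 Model and estimator

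The data are $Y=(Y_1,\dots,Y_N)\sim P$, where $Y_i$ lies in a standard Borel space $\mathcal Y_i$. The spaces may differ, which allows mixed data types. Several sequences are handled by concatenating them and confining attention to each one. Attributes such as locations are treated as fixed.

With respect to a probability measure $\nu_i$, the model gives $y_i$ the conditional density
$$p_{\theta,i}(y_i\mid y_{-i})=\exp\{\eta_i^\top t_i(y_i)-A_i(\eta_i)\}.$$
The natural parameter $\eta_i$ is computed as follows.

1. Mask site $i$ and embed: $x_a=e_a(y_a)$ for $a\ne i$, and $x_i=e_i(\texttt{[MASK]})$. The maps $e_a$ include any item, attribute, and positional embeddings.
2. Apply $L$ layers $x_a\leftarrow\phi\big(x_a+\sum_mV_mo_{m,a}\big)$. The output $o_{m,a}$ of head $m$ is either
$$\frac{\sum_b\pi_{ab}\exp(x_a^\top Wx_b)\,x_b}{\sum_b\pi_{ab}\exp(x_a^\top Wx_b)}\qquad\text{or}\qquad\sum_b\pi_{ab}\,\varsigma(x_a^\top Wx_b)\,x_b .$$
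The nonnegative matrix $\pi$ encodes the mask and positional bias. Its rows sum to one in the first case and to at most one in the second.
3. Set $\eta_i=\psi(x_i)$.

Each layer and head has its own components. All of $e,t,W,V,\pi,\phi,\varsigma,\psi$ may depend on $\theta\in\Theta$.

For $s\in\{1,2,\dots,\infty\}$, call a map $\phi$ *$(s,B)$-smooth* if, on a convex set containing its possible inputs, $\|\phi\|\le B$ and $\|D^k\phi\|\le k!B^k$ for all integers $1\le k\le s$. Pointwise limits of such maps are also allowed. Thus $s=\infty$ means analytic.

**Assumption 1 (Bounded architecture).** There are $B,B_t\ge1$ such that, for all $\theta$,
$$\|e_a\|\le B,\qquad\|t_i\|\le B_t,\qquad\|W\|_{\rm op}\le B,\qquad\textstyle\sum_m\|V_m\|_{\rm op}\le B.$$
Every $\pi$ has column sums at most $B$, and $\phi,\varsigma,\psi$ are $(s,B)$-smooth.

**Remark 1 (Standard components).** Feed-forward layers with bounded operator norms have $s=\infty$ for GELU, SiLU, tanh, and softplus, with constants independent of the width. So does layer normalization with a positive stabilizing constant. ReLU and clipping give $s=1$, and squared ReLU gives $s=2$. Uniform weights, sliding windows, and all biases that decrease with $|a-b|$ have column sums at most 2.

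Write $\ell_{\theta,i}(y)=-\log p_{\theta,i}(y_i\mid y_{-i})$.

**Assumption 2 (Metric entropy).** For some $1\le H\le N$, there is a set $\Theta_0\subseteq\Theta$ with $|\Theta_0|\le e^H$ such that every $\theta\in\Theta$ has a $\theta'\in\Theta_0$ with $\max_i\|\ell_{\theta,i}-\ell_{\theta',i}\|_\infty\le H/N$.

If $\Theta\subset\mathbb R^p$, and its diameter and the Lipschitz constant of $\theta\mapsto\ell_{\theta,i}$ are polynomial in $N$, one can take $H=O(p\log N)$.

**Estimation of parameters.** Let $\hat\theta=\hat\theta(Y)$ be any measurable estimator that minimizes $\frac1N\sum_i\ell_{\theta,i}(Y)$ over $\Theta$ to within $H/N$.

### 2.2 Measuring the error

Let $P_i(\cdot\mid y_{-i})$ be the true conditional law of $Y_i$. Starting from $Y^0=Y$, resample each site from $P_i$ at the rings of its own rate-one Poisson clock, and let $Y^T$ be the state at time $T$. Then $Y^T\sim P$, and each site has been redrawn $T$ times on average. Let $Y^\infty$ be an independent copy of $Y$. Define
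$$\mathcal R_T(\hat\theta):=\frac1N\sum_{i=1}^N\mathbb E\,\mathrm{KL}\Big(P_i(\cdot\mid Y^T_{-i})\,\Big\|\,p_{\hat\theta,i}(\cdot\mid Y^T_{-i})\Big).$$

Thus $\mathcal R_0$ measures prediction of fresh targets in the training contexts, and $\mathcal R_\infty$ is the population risk. For a nonrandom $\theta$, the value does not depend on $T$. The *approximation error* is $\alpha:=\inf_{\theta\in\Theta}\mathcal R_0(\theta)$, which we take to be finite. The usual expected excess loss is $\mathcal R_\infty(\hat\theta)-\alpha$.

## 3 Examples

**Example 1 (Market baskets and text).** Take $\nu_i$ uniform on the vocabulary, and let $t_i(z)$ be the learned center embedding of item $z$. The vocabulary size then enters only through $H$.

**Example 2 (Gaussian and Poisson observations).** Suppose $|Y_i|\le B_y$, as in Wibisono and Wang (2025). For a Gaussian model with known variance or a Poisson model, truncate the family at a suitable $B_t=B_y+O_B(\log N)$. Every conditional loses mass $O(1/N)$, so all loss differences and risks change by $O(1/N)$. Our upper bounds depend polynomially on $B_t$. They therefore hold for the untruncated estimator, including least squares, with an extra polylogarithmic factor. The ReLU transformer in their generalization theorem has $s=1$.

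**Example 3 (Latent factor and Ising models).** Linear attention corresponds to $\varsigma(z)=z$ and contains the linear latent factor models with averaged contexts. With $\varsigma\equiv1$ and two heads, one for each sign, we obtain every Ising model whose interaction matrix has bounded absolute row sums, at any temperature. Both have $s=\infty$.

## 4 Attention has summable interactions

Let $f$ be a function on $\prod_i\mathcal Y_i$ with values in a normed space. For $S\subseteq[N]$, the strength of its interaction on $S$ is
$$\delta_Sf:=\sup_{y,z}\Big\|\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}f(z_{S'},y_{-S'})\Big\|.$$
In particular, $\delta_\emptyset f=\sup\|f\|$, and $\delta_jf$ is the largest effect of changing $y_j$. Put
$$[f]^s_{r,j}:=\sum_{S\ni j,\ |S|\le s}r^{|S|}\,\delta_Sf .$$
A *field* is a family $f=(f_1,\dots,f_N)$. Let $M^s_r(f)$ be the largest row or column sum of the matrix $([f_i]^s_{r,j})_{i,j}$.

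**Definition 1 (Regular field).** A field $f$ is *$(s,\Lambda)$-regular* if $\max_i\sup\|f_i\|\le\Lambda$ and $M^s_{1/\Lambda}(f)\le1$.

Intuitively, each prediction receives a bounded total amount of interaction of each order, and each observation exerts a bounded amount. That amount may be large, and the interactions may have any range.

**Proposition 1 (Regularity of EFA).** *Under Assumption 1, every field $\ell_\theta$ is $(s,\Lambda)$-regular with $\Lambda=K^{L+1}B_t^2$, where $K$ depends only on $B$.*

The proof is in Appendix F. The value of $\Lambda$ does not depend on $N$, the width, or the number of heads.

## 5 Theoretical guarantees

Section 5.1 gives the oracle inequality, Section 5.2 proves it optimal, and Section 5.3 draws consequences. Throughout,
$$\kappa:=\begin{cases}(N/H)^{1/(2s+1)},&s<\infty,\\ \log(eN/H),&s=\infty.\end{cases}$$
The rates in the introduction equal $\kappa H/N$. The letter $C$ denotes a constant $c\Lambda^c$, where $c$ depends only on $s$.

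### 5.1 An oracle inequality for every data distribution

Our main result is proved in Appendix C.

**Theorem 1 (Per-token oracle inequality).** *Suppose Assumption 2 holds and every $\ell_\theta$ is $(s,\Lambda)$-regular for some $\Lambda\ge1$, as is the case under Assumption 1. Then, for every distribution $P$ and every $T\in[0,\infty)$,*
$$\mathcal R_T(\hat\theta)\le C\Big(\alpha+(\kappa+T)\frac HN\Big).$$

Intuitively, $N$ arbitrarily dependent observations are worth $N/\kappa$ independent ones. All hypotheses concern the model class, which the analyst controls. The true conditionals need not be regular, since any irregularity is paid for by $\alpha$. The theorem also applies to regular conditional densities that come from neither attention nor an exponential family.

**Remark 2 (The leading constant cannot be one).** Let $N$ be odd and let $P$ be uniform on $\{y\in\{\pm1\}^N:\sum_iy_i=\pm1\}$. Take $t_i(y_i)=y_i$ and the two models $\eta_i\equiv\pm1$. The exact minimizer picks $\eta=\sum_iY_i$, whereas the true conditional means average to $-\frac{N-1}{2N}\sum_iY_i$. Hence $\mathcal R_0(\hat\theta)=\alpha+\frac{N-1}{2N}$.

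**Remark 3 (Column sums matter).** Let $P$ be uniform on $\{\pm1\}^N$. Compare the true model with one that sets $\eta_1=0$ and $\eta_i=\mathbf 1\{y_1=-1\}$ for $i>1$. They tie when $Y_1=1$, and choosing the second then incurs constant risk at $T=1$.

### 5.2 Optimality of the rates

Recall that *Dobrushin's condition* holds if, at each site, the total variation influences of the other sites on $P_i$ sum to at most a constant below one. The next result is proved in Appendix D.

**Theorem 2 (Minimax lower bound).** *Let $s\in\{1,2,\dots,\infty\}$ and let $1\le H\le N$ be integers. There are $2^H$ one-layer binary EFA models satisfying Assumption 1 with $B=7$ and $B_t=1$, with the following properties. Each gives the conditionals of a distribution satisfying Dobrushin's condition. For $T\in\{0,\infty\}$, every estimator of the conditionals has*
$$\mathcal R_T\ge c\,\kappa H/N$$
*under one of these distributions, where $c>0$ is universal.*

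*If no smoothness is required of $\psi$, and the data are $F\ge H$ independent sequences, the lower bound becomes $cH/F$ for every sequence length.*

Thus covering numbers alone cannot show that longer sequences help. The class in Theorem 2 uses an unembedding map that oscillates more as $N$ grows. For ReLU networks, a polynomial loss occurs already at fixed size.

**Proposition 2 (Four ReLU units).** *Let $I\ge4$ be even and $F=\lceil I^{5/2}\rceil$. There are two distributions of $F$ independent binary sequences of length $I$ whose conditionals are computed by one uniform attention head and four ReLU units, with weights bounded by 3. For $T\in\{0,\infty\}$, every estimator has $\mathcal R_T\ge cN^{-5/7}$ under one of them.*

The proof is in Appendix G. By comparison, Theorem 1 gives $O(\log N/N)$ for any well-specified pair of norm-bounded analytic models.

### 5.3 Generation, excess loss, and context recovery

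The following results hold under the hypotheses of Theorem 1 and are proved in Appendix E. One generates from a bidirectional model by running the sampler of Section 2.2 with $p_{\hat\theta,i}$ in place of $P_i$.

**Corollary 1 (Generation).** *Given $Y$, let $\mathbb P_T$ and $\hat{\mathbb P}_T$ be the laws on $[0,T]$ of the true and fitted samplers started at $Y$. For every $P$,*
$$\tfrac1N\,\mathbb E\,\mathrm{KL}(\mathbb P_T\|\hat{\mathbb P}_T)\le CT\big(\alpha+(\kappa+T)H/N\big).$$

A single sequence may reveal only one mode of $P$, so a guarantee on independent test data needs some form of mixing. Call $T$ a *mixing time* if the law of $(Y,Y^T)$ is within $H/N$ of $P\otimes P$ in total variation. Under Dobrushin's condition, the usual coupling gives $T=O(\log N)$.

**Corollary 2 (Excess loss).** *If $T$ is a mixing time, then*
$$\mathcal R_\infty(\hat\theta)-\alpha\le C\Big(\sqrt{\min(1,\kappa^2\alpha)\,TH/N}+(\kappa+T)H/N\Big).$$

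For $\alpha=0$, $T=O(\log N)$, and $H\le N^{0.99}$, this matches Theorem 2.

Finally, define the relevance of observation $j$ to prediction $i$ by
$$\mathrm{rel}_{ij}(\theta):=\big(\mathbb E\,\mathrm{Var}(\ell_{\theta,i}(Y)\mid Y_{-j})\big)^{1/2},$$
where $\theta$ is held fixed in the expectation.

**Corollary 3 (Context recovery).** *If $P_i=p_{\theta^*,i}$ for all $i$ and some $\theta^*\in\Theta$, and $T$ is a mixing time, then*
$$\frac1N\,\mathbb E\sum_{i,j}\big(\mathrm{rel}_{ij}(\hat\theta)-\mathrm{rel}_{ij}(\theta^*)\big)^2\le C\kappa(\kappa+T)\frac HN .$$

## 6 Discussion

Bidirectional attention can be learned at a per-token rate from arbitrarily dependent data. Relative to unidirectional training, the worst-case cost is the factor $\kappa$. It is logarithmic for analytic networks and polynomial for networks of finite smoothness.

The results have limits. They hold in expectation and do not address optimization. The constant $\Lambda$ is exponential in the depth and in the range of the content-dependent attention scores, whereas the per-sequence bound of Wibisono and Wang (2025) is logarithmic in the weight norms. The last part of Theorem 2 shows that polynomial dependence on $\Lambda$ is needed, but our bound on $\Lambda$ may be improvable. For ReLU networks of fixed size, we locate the worst-case exponent only between $2/3$ and $5/7$.

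## References

Bai, Y., F. Chen, H. Wang, C. Xiong, and S. Mei (2023). Transformers as statisticians. *NeurIPS*.

Besag, J. (1975). Statistical analysis of non-lattice data. *The Statistician* 24.

Bhattacharya, B. B. and S. Mukherjee (2018). Inference in Ising models. *Bernoulli* 24.

Chatterjee, S. (2007). Estimation in spin glasses: A first step. *Annals of Statistics* 35.

Chen, Z., Y. Liang, and X. Wang (2026). Uniform convergence and optimal agnostic learning under Dobrushin dependence. arXiv:2612.24970.

Dagan, Y., C. Daskalakis, N. Dikkala, and A. V. Kandiros (2021). Learning Ising models from one or multiple samples. *STOC*.

Deb, N. (2025). Pivotal CLTs for pseudolikelihood via conditional centering in dependent random fields. arXiv:2510.04972.

Furuya, T., M. V. de Hoop, and G. Peyré (2026). Universality and generalization of causal transformers across context lengths. arXiv:2609.35055.

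Jayakumar, A., A. Y. Lokhov, S. Misra, and M. Vuffray (2024). Discrete distributions are learnable from metastable samples. arXiv:2410.13800.

Kavian, M., A. Zaidi, and M. Sefidgaran (2026). Information-theoretic analysis of next-token prediction under Markovian data. arXiv:2609.34731.

Kong, I., N. Dexheimer, and J. Schmidt-Hieber (2026). Generalization bounds for transformer-based next-token prediction in a language model. arXiv:2606.13280.

Liu, K., S. Mohanty, P. Raghavendra, A. Rajaraman, and D. X. Wu (2024). Locally stationary distributions. arXiv:2405.20849.

Russo, D. and J. Zou (2016). Controlling bias in adaptive data analysis using information theory. *AISTATS*.

Sana, S., S. Wolf, N. Mehta, A. Shah, A. Shaikh, J. Goodman, and L. Levine (2026). Mixing times of Glauber dynamics on masked language models. arXiv:2605.16378.

Sheriff, F. (2026). End-to-end guarantees for masked diffusion models under conditional mixing. arXiv:2610.39444.

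Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Vaswani, A., et al. (2017). Attention is all you need. *NeurIPS*.

Wibisono, K. C. and Y. Wang (2025). Exponential family attention. arXiv:2501.16790.

Yakovlev, K., A. Markovich, and N. Puchkin (2025). Implicit score matching meets denoising score matching. arXiv:2512.24378.

---

# SUPPLEMENTARY MATERIAL

## A Related work

**Pseudo-likelihood from one sample.** Chatterjee (2007) and Bhattacharya and Mukherjee (2018) estimate the temperature of an Ising model from one configuration. The closest result to ours is that of Dagan et al. (2021). They bound the Frobenius error of the interaction matrix by metric entropy, at any temperature, for correctly specified Ising models with bounded row sums. In that special case they avoid our factor $\kappa$, which Theorem 2 shows is necessary for general analytic models. Deb (2025) proves central limit theorems in fixed dimension when the true conditional means have summable mixed differences. Definition 1 and Lemma 1 are quantitative relatives of his condition and his discrete Faà di Bruno argument, but we impose the condition only on the model. Jayakumar et al. (2024) allow metastable data and use many independent samples.

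**Generalization of attention models.** The bound of Wibisono and Wang (2025) builds on Bai et al. (2023). The stochastic terms of Furuya et al. (2026), Kong et al. (2026), and Sheriff (2026) likewise decay with the number of independent sequences. Kavian et al. (2026) treat next-token prediction on Markov data, and Chen et al. (2026) treat classification under Dobrushin's condition. Sana et al. (2026) document that trained masked models have incompatible conditionals. We know of no earlier per-token oracle inequality for pseudo-likelihood under an arbitrary distribution, or earlier occurrence in this problem of the rates in Theorem 2.

**Proof techniques.** Controlling selection bias by information follows Russo and Zou (2016). That entropy dissipation makes a chain locally stationary at a typical time is the starting point of Liu et al. (2024). Lemma 2 uses Ovsyannikov's device of shrinking radii. Lemma 3 is a Landau–Kolmogorov inequality for an approximately symmetric operator; Yakovlev et al. (2025) use interpolation inequalities for a related purpose in score matching with independent samples. Lemma 5 is modeled on the variance identity for Skorokhod integrals. The lower bounds use the methods of Assouad and Le Cam (Tsybakov, 2009).

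## B Auxiliary results

Fix $\theta_0\in\Theta$, and write $q_j=p_{\theta_0,j}$ and $\ell^0=\ell_{\theta_0}$. We regard $q_j$ as the Markov kernel that resamples site $j$. It acts on functions by $f\mapsto q_jf$ and on measures by $\mu\mapsto\mu q_j$. Put
$$\Delta_jf=f-q_jf,\qquad\mathcal L=\sum_j\Delta_j .$$
These operators act on fields componentwise.

We write $a\lesssim b$ for $a\le c\Lambda^cb$, where $c$ depends only on $s$. A field is *regular of order $n$* if it is $(n,\Gamma)$-regular with $\Gamma\lesssim1$. We use the conventions $\infty-1=\infty$ and $0^0=1$.

### B.1 A calculus of interactions

Each $[\,\cdot\,]^n_{r,j}$ is a seminorm, and $[f]^n_{\gamma r,j}\le\gamma[f]^n_{r,j}$ for $\gamma\le1$. So a field with $\sup|f_i|\lesssim1$ is regular of order $n$ as soon as $M^n_r(f)\lesssim1$ for some $r\gtrsim1$.

**Lemma 1 (Composition).** *Let $f$ take values in a convex set on which $\|D^k\phi\|\le k!b^k$ for $1\le k\le s$. If $\sum_l[f]^s_{r,l}\le1/(2b)$, then $[\phi\circ f]^s_{r,j}\le4b[f]^s_{r,j}$. The same holds for pointwise limits of such $\phi$.*

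*Proof.* Fix $y,z$ and $S$ with $1\le|S|\le s$. Let $\tilde f$ be the multilinear function on $[0,1]^S$ that equals $f(z_{S'},y_{-S'})$ at the vertex $\mathbf 1_{S'}$. It takes values in the same convex set. Its mixed derivative in the variables $S'$ is a convex combination of mixed differences of $f$, so it has norm at most $\delta_{S'}f$.

The mixed difference of $\phi\circ f$ on $S$ is the integral over the cube of the full mixed derivative of $\phi\circ\tilde f$. The chain rule therefore gives
$$\delta_S(\phi\circ f)\le\sum_{\{S_1,\dots,S_k\}}k!\,b^k\prod_{a=1}^k\delta_{S_a}f,$$
where the sum is over partitions of $S$. This bound passes to pointwise limits.

Multiply by $r^{|S|}$ and sum over $S\ni j$. The block containing $j$ contributes at most $[f]^s_{r,j}$. The other $k-1$ unordered blocks contribute at most $(2b)^{1-k}/(k-1)!$. Finally, $\sum_kk2^{1-k}=4$. ∎

**Lemma 2 (Resampling preserves regularity).**

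*(a) If $f$ is regular of order $n\le s$, there is $1\le\Gamma\lesssim1$ such that $M^1_1(\mathcal L^kf)\le\Gamma(\Gamma k)^k$ for integers $0\le k<n$, and $\sup|\mathcal L^kf_i|\le\Gamma(\Gamma k)^k$ for integers $1\le k\le n$.*

*(b) If $u$ is regular of order $s$, so is the field $w_i=\Delta_iu_i$. If $s\ge2$, the field $v_j=\Delta_j\sum_iw_i$ is regular of order $s-1$.*

*Proof.* View $q_l$ as an $L^1(\nu_l)$-valued function of $y$, so that $\delta_\emptyset q_l=1$. The map $g\mapsto e^{-g}$ from $L^\infty$ to $L^1$ has all derivatives bounded by one on the convex set $\{\int e^{-g}d\nu_l\le1\}$. Lemma 1 thus gives $M^s_r(q)\le1$ for $r\le1/(4\Lambda)$. We consider only such $r$.

If $l\notin S$ and $\bar g(y)=\int g(z,y)\,q_l(dz\mid y_{-l})$, the product rule for differences gives
$$\delta_S\bar g\le\sum_{S'\subseteq S}\sup_z\delta_{S'}g(z,\cdot)\;\delta_{S\setminus S'}q_l. \tag{1}$$
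For a scalar function $f$, take $g(z,y)=f(y)-f(z,y_{-l})$. This shows that $\delta_S\Delta_lf\le\sum_{S'\subseteq S}\delta_{S'\cup\{l\}}f\;\delta_{S\setminus S'}q_l$ when $l\notin S$. When $l\in S$, we have $\delta_S\Delta_lf=\delta_Sf$.

Let $[f]^n_{r,jl}$ be the part of $[f]^n_{r,j}$ coming from sets that also contain $l$. Separating the cases $l\in S$, $j\in S'$, and $j\in S\setminus S'$, we obtain
$$[\Delta_lf]^{n-1}_{r,j}\le\frac3r[f]^n_{r,jl}+\frac1r[f]^n_{r,l}\,[q_l]^s_{r,j}. \tag{2}$$
Since $|S|\le ke^{|S|/k}$ for every $k\ge1$, we also have
$$\sum_l[f]^n_{r,jl}\le k\,[f]^n_{re^{1/k},j}. \tag{3}$$

(a) Summing (2) over $l$ gives $M_r^{n-1}(\mathcal Lf)\le(4k/r)M^n_{re^{1/k}}(f)$ for any field. Choose $r_0\gtrsim1$ with $M^n_{r_0}(f)\le1$. Applying the inequality $k$ times, along radii from $r_0$ down to $r_0/e$, gives
$$M^{n-k}_{r_0/e}(\mathcal L^kf)\le(4ek/r_0)^k.$$
This proves the first claim with $\Gamma=4e/r_0$. The second follows from $|\mathcal L^kf_i|\le\sum_j\delta_j\mathcal L^{k-1}f_i$.

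(b) Taking $g(z,y)=u_i(z,y_{-i})$ in (1) gives
$$[q_iu_i]^s_{r,j}\le2[u_i]^s_{r,j}+\big(\sup|u_i|+M^s_r(u)\big)[q_i]^s_{r,j}.$$
Hence $w$ is regular of order $s$. Choose $r\gtrsim1$ with $M^s_{er}(w)\le1$. Then $Z=\sum_iw_i$ satisfies $[Z]^s_{er,j}\le1$ for every $j$. Apply (2) and (3) to $Z$ with $k=1$. Since $[Z]^s_{r,jl}$ is symmetric in $j$ and $l$, we get $M_r^{s-1}(v)\le4/r$. Also $|v_j|\le\delta_jZ\lesssim1$. ∎

### B.2 Inequalities under an arbitrary measure

Let $h^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$. Total variation is at most $h$, we have $h^2\le\mathrm{KL}$, and Markov kernels contract $h$. For bounded $f$, the Cauchy–Schwarz and triangle inequalities give
$$|\mu f-\mu'f|\le h\,\big(\|f\|_\mu+\|f\|_{\mu'}\big),\qquad\big|\|f\|_\mu-\|f\|_{\mu'}\big|\le h\sup|f|, \tag{4}$$
where $h=h(\mu,\mu')$ and $\|\cdot\|_\mu$ is the $L^2(\mu)$ norm.

Fix any probability measure $\mu$ on $\prod_i\mathcal Y_i$, with conditional kernels $\mu_j$, and write $\|\cdot\|=\|\cdot\|_\mu$. Define
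$$\epsilon_j=h(\mu,\mu q_j),\qquad D=\sum_j\epsilon_j^2 .$$
Because $\epsilon_j^2=\mu[h^2(\mu_j,q_j)]$ and $\mu_j$ is a contraction on $L^2(\mu)$,
$$\|\mu_jf-q_jf\|\le\epsilon_j\delta_jf,\qquad\|q_jf\|\le\|f\|+\epsilon_j\delta_jf. \tag{5}$$
For fields, put $\langle f,g\rangle=\sum_i\mu[f_ig_i]$, $\|f\|^2=\langle f,f\rangle$, and $\mathcal E(f,g)=\sum_{i,j}\mu[\Delta_jf_i\,\Delta_jg_i]$.

**Lemma 3 (Reverse Poincaré inequality).** *If $f$ is regular of order $s$, then*
$$\mathcal E(f,f)\lesssim\kappa\,\big(\|f\|^2+D+\kappa H\big).$$
*If $s\ge2$ and $f$ is regular of order $s-1$, the same holds with $\kappa^3H$ in place of $\kappa H$.*

*Proof.* We first show that $\mathcal L$ is approximately symmetric. For any fields $f,g$,
$$\mu[f_i\Delta_jg_i]-\mu[\Delta_jf_i\,\Delta_jg_i]=\mu[q_jf_i\,(\mu_jg_i-q_jg_i)].$$
By (5), this is at most $(\|f_i\|+\epsilon_j\delta_jf_i)\epsilon_j\delta_jg_i$ in absolute value. Summing and using Cauchy–Schwarz,
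$$|\langle f,\mathcal Lg\rangle-\mathcal E(f,g)|\le M^1_1(g)\sqrt D\,\big(\|f\|+M^1_1(f)\sqrt D\big). \tag{6}$$

Take $\Gamma$ from Lemma 2(a). If $s<\infty$, let $m$ be the order of $f$ and $\lambda=2\Gamma m\kappa$. If $s=\infty$, let $m=\lceil\kappa\rceil$ and $\lambda=2\Gamma m$. In both cases $1\le\lambda\lesssim\kappa$. Set
$$f^{(k)}=(\mathcal L/\lambda)^kf,\qquad a_k=\|f^{(k)}\|^2,\qquad a=\max_{0\le k\le m}a_k.$$
Lemma 2(a) gives $M^1_1(f^{(k)})\le\Gamma2^{-k}$ for $k<m$. If $s=\infty$, it gives $a_m\lesssim N4^{-m}\le H$. If $s<\infty$, it gives $a_m\lesssim N\kappa^{-2m}$, which equals $\kappa H$ for $m=s$ and $\kappa^3H$ for $m=s-1$.

For $1\le k<m$, apply (6) to the pair $f^{(k)},f^{(k-1)}$ in both orders. Since $\mathcal E$ is symmetric,
$$a_k\le\langle f^{(k-1)},f^{(k+1)}\rangle+2^{-k}\beta\le\tfrac12(a_{k-1}+a_{k+1})+2^{-k}\beta,$$
where $\beta\lesssim\sqrt{Da}+D$ does not depend on $k$. Therefore $k\mapsto a_k+4\beta2^{-k}$ is convex on $\{0,\dots,m\}$ and is largest at an endpoint. This gives $a\le a_0+a_m+4\beta$, and hence $a\lesssim a_0+a_m+D$.

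A final use of (6) yields
$$\mathcal E(f,f)\lesssim\lambda\sqrt{a_0a_1}+\sqrt{Da_0}+D\lesssim\kappa(a+D).\qquad∎$$

Now fix a second parameter $\theta$, and define
$$u_i=\ell_{\theta,i}-\ell^0_i,\qquad d_i=q_iu_i=\mathrm{KL}(q_i\|p_{\theta,i}),\qquad U=\sum_iu_i,\qquad Q=\sum_id_i .$$
The field $u$ is regular of order $s$. The matrix $c_{ij}=\delta_j\ell_{\theta,i}+\delta_j\ell^0_i$ has row and column sums at most $2\Lambda$.

**Lemma 4 (Single-site bounds).** *Pointwise in $y$,*
$$q_i(u_i^2)\lesssim d_i,\qquad\mathrm{KL}(P_i\|p_{\theta,i})\lesssim\mathrm{KL}(P_i\|q_i)+d_i .$$
*Moreover, $\delta_j\sqrt{d_i}\lesssim c_{ij}$.*

*Proof.* Let $p=e^{-\ell}$ and $q=e^{-\ell^0}$ have mass at most one, and let $u=\ell-\ell^0$ satisfy $|u|\le2\Lambda$. Put $d=\int(qu-q+p)$. The elementary inequalities $qu-q+p\ge(\sqrt q-\sqrt p)^2$ and $|u|\le(2+|u|)|1-e^{-u/2}|$ give
$$\int qu^2\lesssim d,\qquad\int|q-p|\le2\sqrt d. \tag{7}$$
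This proves the first claim. The second follows from $\mathrm{KL}(P_i\|p_{\theta,i})=\mathrm{KL}(P_i\|q_i)+P_iu_i$, after comparing $P_iu_i$ with $q_iu_i$ by (4).

For the third, take two contexts that differ at site $j$. Interpolate $\ell$ and $\ell^0$ linearly between their values at these contexts. By Hölder's inequality, the masses stay at most one. Differentiating gives
$$\dot d=\int\big(\dot\ell\,(q-p)-\dot\ell^0\,qu\big).$$
By (7), $|\dot d|\lesssim c_{ij}\sqrt d$, which proves the claim. ∎

**Lemma 5 (Gradient of the pseudo-likelihood ratio).** *For every $\mu$,*
$$\mu Q\lesssim(\mu U)_++D, \tag{8}$$
$$\sum_j\|\Delta_jQ\|^2\lesssim\mu Q+D, \tag{9}$$
$$\sum_j\|\Delta_jU\|^2\lesssim\kappa^2(\mu Q+D+\kappa H). \tag{10}$$

*Proof.* By (4) and Lemma 4,
$$\mu Q-\mu U=\sum_i(\mu q_i-\mu)u_i\lesssim\sqrt{D\,\mu Q}+D,$$
which gives (8).

Lemma 4 also gives $|\Delta_jd_i|\lesssim c_{ij}(\sqrt{d_i}+q_j\sqrt{d_i})$. By (5), $\|\Delta_jd_i\|\lesssim c_{ij}(\sqrt{\mu d_i}+\epsilon_j)$. Sum over $i$, square, and sum over $j$. Cauchy–Schwarz and the row and column bounds give (9).

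For (10), first note that $|\Delta_jU|\le\sum_ic_{ij}\le2\Lambda$, so
$$\sum_j\|\Delta_jU\|^2\lesssim N. \tag{11}$$
If $s=1$, then $N=\kappa^3H$ and we are done.

Let $s\ge2$, and take $w$ and $v$ from Lemma 2(b). Then $\Delta_jU=v_j+\Delta_jQ$ and $q_iw_i=0$. Since $q_i(w_i^2)\le q_i(u_i^2)\lesssim d_i$, inequality (4) gives $\|w\|^2\lesssim\mu Q+D$. With $E=\|w\|^2+D+\kappa H$, it remains to prove $\|v\|^2\lesssim\kappa^2E$.

Writing $v_j=\Delta_iv_j+q_iv_j$, we have
$$\|v\|^2=\sum_{i,j}\mu[\Delta_iv_j\,\Delta_jw_i]+\sum_{i,j}\mu[q_iv_j\cdot\mu_i\Delta_jw_i]. \tag{12}$$
By Cauchy–Schwarz and Lemma 3, the first sum is at most
$$\sqrt{\mathcal E(v,v)\,\mathcal E(w,w)}\lesssim\kappa\sqrt{(\|v\|^2+\kappa^2E)\,E}.$$
For the second sum, note that $q_i\Delta_jw_i=-q_iq_jw_i$ and $\delta_i\Delta_jw_i\le2\delta_jw_i$. By (5), its $(i,j)$ term is
$$\lesssim(\|v_j\|+\epsilon_i)\big(\|q_iq_jw_i\|+\epsilon_i\delta_jw_i\big).$$

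We bound $q_iq_jw_i$ by exchanging the two updates. It vanishes for $i=j$, so let $i\ne j$. Two densities whose logarithms differ by at most $b$ are within Hellinger distance $b$. Started from any $y$, the kernels $q_iq_j$ and $q_jq_i$ are therefore within $c_{ji}$ and $c_{ij}$, respectively, of the product $q_i(\cdot\mid y_{-i})\otimes q_j(\cdot\mid y_{-j})$. Since $q_jq_iw_i=0$, inequality (4) gives
$$|q_iq_jw_i|\le(c_{ij}+c_{ji})\Big(\sqrt{q_iq_j(w_i^2)}+\sqrt{q_jq_i(w_i^2)}\Big).$$
Both $\mu q_iq_j$ and $\mu q_jq_i$ are within Hellinger distance $\epsilon_i+\epsilon_j$ of $\mu$. Using (4) again,
$$\|q_iq_jw_i\|\lesssim(c_{ij}+c_{ji})(\|w_i\|+\epsilon_i+\epsilon_j).$$

The matrix $c_{ij}+c_{ji}+\delta_jw_i$ has row and column sums $\lesssim1$. By Cauchy–Schwarz, the second sum in (12) is thus $\lesssim\sqrt{(\|v\|^2+D)(\|w\|^2+D)}$. Altogether,
$$\|v\|^2\lesssim\kappa\|v\|\sqrt E+\kappa^2E,$$
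so $\|v\|^2\lesssim\kappa^2E$. ∎

## C Proof of Theorem 1

*Proof.* Fix $\theta_0$ with $\alpha_0:=\mathcal R_0(\theta_0)<\infty$, and put $G=N\alpha_0+\kappa H$. Let $\bar\theta=\bar\theta(Y)\in\Theta_0$ approximate $\hat\theta$ as in Assumption 2. Their risks differ by at most $H/N$.

Let $\mu^\tau$ be the law of $(\bar\theta,Y^\tau)$. Regard $U$ and $Q$ as functions of $(\theta,y)$, with all kernels acting on $y$ only. Write $\bar U(\tau)=\mu^\tau U$ and $\bar Q(\tau)=\mu^\tau Q$. By the definition of $\hat\theta$, we have $\bar U(0)\le2H$. Lemma 5 holds for $\mu^\tau$: inequalities (9) and (10) follow by conditioning on $\bar\theta$ and averaging, and the proof of (8) is unchanged.

**Step 1: Entropy dissipation.** Define $J(\tau)=\sum_jh^2(\mu^\tau,\mu^\tau P_j)$. We claim that
$$\int_0^\infty J(\tau)\,d\tau\le H/4. \tag{13}$$

Let $\Pi=\mathrm{Law}(\bar\theta)\otimes P$. Under $\Pi$, each $P_j$ is a conditional expectation, hence self-adjoint. The density $\rho_\tau=d\mu^\tau/d\Pi$ is bounded and satisfies
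$$\dot\rho_\tau=\sum_j(P_j\rho_\tau-\rho_\tau),\qquad\rho_0(\theta,y)=\frac{\mathbf 1\{\bar\theta(y)=\theta\}}{\mathbb P(\bar\theta=\theta)}.$$
The quantity $\Pi[\rho_0\log\rho_0]$ is the entropy of $\bar\theta$, which is at most $H$. For $g=\rho_\tau+\varepsilon$ with $\varepsilon>0$,
$$-\frac d{d\tau}\Pi[g\log g]=\sum_j\Pi\big[(g-P_jg)(\log g-\log P_jg)\big]\ge4\sum_j\Pi\big[(\sqrt g-\sqrt{P_jg})^2\big].$$
Jensen's inequality gives $\Pi[g\log g]\ge0$. Integrate in $\tau$ and let $\varepsilon\to0$. Since $P_j\rho_\tau$ is the density of $\mu^\tau P_j$, Fatou's lemma proves (13).

Because $Y^\tau\sim P$, we have $\sum_jh^2(\mu^\tau P_j,\mu^\tau q_j)\le N\alpha_0$. The quantity $D$ associated with $\mu^\tau$ therefore satisfies
$$D(\tau)\le2J(\tau)+2G. \tag{14}$$

**Step 2: Speed of the two functionals.** Let $\Phi$ be $U$ or $Q$, so that $\sup|\Delta_j\Phi|\lesssim1$. Since $q_j\Phi$ does not depend on $y_j$,
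$$\frac d{d\tau}\mu^\tau\Phi=\sum_j(\mu^\tau P_j-\mu^\tau)\Phi=\sum_j(\mu^\tau P_j-\mu^\tau)\Delta_j\Phi .$$
By (4) and Cauchy–Schwarz,
$$\Big|\frac d{d\tau}\mu^\tau\Phi\Big|\lesssim\Big(J\sum_j\|\Delta_j\Phi\|_{\mu^\tau}^2\Big)^{1/2}+J. \tag{15}$$
Combining this with (9), (10), and (14) gives
$$|\bar Q'|\lesssim\sqrt{J(\bar Q+G)}+J,\qquad|\bar U'|\lesssim\kappa\sqrt{J(\bar Q+G)}+\kappa J.$$

Put $X(T)=G+\max_{[0,T]}\bar Q$, which is finite. Integrating the first inequality and using (13), the oscillation of $\bar Q$ on $[0,T]$ is $\lesssim\sqrt{THX(T)}+H$. Hence, for every $\tau\in[0,T]$,
$$X(T)\lesssim G+\bar Q(\tau)+TH. \tag{16}$$
Integrating the second inequality gives, for every $\tau\in[0,T]$,
$$\bar U(\tau)\lesssim\kappa\sqrt{THX(T)}+\kappa H. \tag{17}$$

**Step 3: Choosing the time.** By (13), some $\tau\le1/\kappa$ has $J(\tau)\le\kappa H\le G$. At this time, (8), (14), and (17) give
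$$\bar Q(\tau)\lesssim\sqrt{\kappa H\,X(1/\kappa)}+G .$$
Inserting this into (16) yields $X(1/\kappa)\lesssim G+\sqrt{G\,X(1/\kappa)}$. Thus $\bar Q(0)\le X(1/\kappa)\lesssim G$. Now use (16) with $\tau=0$ to obtain, for every $T$,
$$X(T)\lesssim G+TH. \tag{18}$$
By Lemma 4, $N\mathcal R_T(\bar\theta)\lesssim N\alpha_0+\bar Q(T)\lesssim G+TH$. Letting $\alpha_0\downarrow\alpha$ completes the proof. ∎

## D Proof of Theorem 2

*Proof.* **Construction.** For an integer $1\le k\le N/H$, put $\varepsilon^2=kH/(8N)$. Form $H$ groups, each consisting of $\lfloor N/(kH)\rfloor$ disjoint blocks of $k$ sites. The blocks cover at least $N/2$ sites. For $\sigma\in\{\pm1\}^H$, define on $\{\pm1\}^N$
$$P_\sigma(y)\propto\exp\Big(\varepsilon\sum_{\text{blocks }b}\sigma_{g(b)}\prod_{j\in b}y_j\Big),$$
where $g(b)$ is the group of block $b$. With $t_i(y_i)=y_i$, the natural parameter at $i\in b$ is $\eta_i=\varepsilon\sigma_{g(b)}\prod_{j\in b\setminus\{i\}}y_j$.

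This is a one-layer EFA model. Embed site $a$ as $(\mathbf 1\{y_a=-1\},\omega_a,0)$, with first coordinate zero when masked. Here $\omega_a\in\{0,1\}$ is chosen so that $(-1)^{\omega_a}$ is the sign of its group. Use $\phi=\mathrm{id}$ and one head with $W=0$ and $\pi$ uniform within blocks. The head writes the block average $\bar z$ of the first coordinate into the third. Then
$$\eta_i=\psi(x_i):=\varepsilon\cos\big(\pi(k\bar z+\omega_i)\big).$$
Uncovered sites attend only to themselves and have $\omega_a=1/2$, which gives $\eta_a=0$.

**Smoothness.** We have $\|D^n\psi\|\le\varepsilon(7k)^n$.

- If $s<\infty$, take $k=\lfloor\kappa\rfloor$. Then $\varepsilon^2k^{2s}\le1/8$.
- If $s=\infty$, take $k=\max(1,\lfloor\frac13\log(N/H)\rfloor)$. Then $\varepsilon e^k\le1$, and we use $k^n\le n!e^k$.

In both cases $\psi$ is $(s,7)$-smooth and $k\ge c\kappa$. The influences on each site sum to at most $k\varepsilon\le1/2$, so Dobrushin's condition holds.

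**Testing.** Suppose $\sigma$ and $\sigma'$ differ in one coordinate. Each block of that group contributes $2\varepsilon\tanh\varepsilon$ to the KL divergence. For $T\in\{0,\infty\}$, the two laws of $(Y,Y^T)$ therefore have divergence at most $4\varepsilon^2N/(kH)=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Under a uniform prior on $\sigma$, any guess of a given coordinate is thus wrong with probability at least $1/4$.

For $i\in b$, let $\hat m_i$ be the estimated conditional mean at $Y^T_{-i}$. Guess $\sigma_{g(b)}$ by the sign of $\hat m_i\prod_{j\in b\setminus\{i\}}Y_j^T$. If the guess is wrong, $\hat m_i$ misses the true mean by at least $\tanh\varepsilon$, and the KL loss is at least $\frac12\tanh^2\varepsilon$. The average risk is therefore at least
$$\tfrac1{16}\tanh^2\varepsilon\ge c\,kH/N.$$
This proves the first statement. For the second, take $k=I$ and let each block be a sequence. ∎

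## E Proofs of Corollaries 1 to 3

*Proof of Corollary 1.* Reveal the Poisson clocks, which have the same law for both samplers. By the chain rule, the divergence is at most the expected sum, over the rings of the true sampler, of $\mathrm{KL}(P_i\|p_{\hat\theta,i})$ at the current context. Averaged over $Y$, this equals $N\int_0^T\mathcal R_\tau(\hat\theta)\,d\tau$. Apply Theorem 1. ∎

*Proof of Corollary 2.* In the notation of Appendix C,
$$N(\mathcal R_\infty(\bar\theta)-\alpha_0)=\Pi U=\Pi\Big[\sum_iP_iu_i\Big].$$
The measures $\Pi$ and $\mu^T$ are within $H/N$ in total variation. Hence $\Pi U$ is within $4\Lambda H$ of both $\bar U(T)$ and $N(\mathcal R_T(\bar\theta)-\alpha_0)$.

If $N\alpha_0\le(\kappa+T)H$, the second comparison and Theorem 1 give $\Pi U\lesssim(\kappa+T)H$. Otherwise, (17) and (18) give $\bar U(T)\lesssim\kappa\sqrt{THN\alpha_0}+\kappa H$. In addition, (11), (13), and (15) give $\bar U(T)\lesssim\sqrt{THN}+H$. Take the smaller bound and let $\alpha_0\downarrow\alpha$. ∎

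*Proof of Corollary 3.* Take $\theta_0=\theta^*$ and $\mu=P$. Then $D=0$ and $\mathrm{rel}_{ij}(\theta)=\|\Delta_j\ell_{\theta,i}\|$. For every fixed $\theta$, the triangle inequality and Lemmas 3 and 4 give
$$\sum_{i,j}\big(\mathrm{rel}_{ij}(\theta)-\mathrm{rel}_{ij}(\theta^*)\big)^2\le\mathcal E(u,u)\lesssim\kappa\big(N\mathcal R_\infty(\theta)+\kappa H\big).$$
Integrate over the law of $\hat\theta$ and apply Corollary 2 with $\alpha=0$. ∎

## F Proof of Proposition 1

*Proof.* For layer $l$, let $\bar\pi^{(l)}=B^{-1}\sum_m\|V_m\|_{\rm op}\,\pi^{(m)}$, where $\pi^{(m)}$ belongs to head $m$. Define $\Omega^{(0)}=\mathrm{Id}$ and $\Omega^{(l)}=\frac12(\mathrm{Id}+\bar\pi^{(l)})\Omega^{(l-1)}$. The row sums of $\Omega^{(l)}$ are at most one, and its column sums are at most $B^l$.

Fix the masked site $i$ and abbreviate $[\,\cdot\,]_j=[\,\cdot\,]^s_{r,j}$. We claim that, for a large enough $K_0=K_0(B)$ and all $r\le K_0^{-L-2}$, the states after $l$ layers satisfy
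$$[x_a^{(l)}]_j\le K_0^{l+1}\,r\,\Omega^{(l)}_{aj}. \tag{19}$$
For $l=0$, this holds because $x_a^{(0)}$ depends only on $y_a$ and has norm at most $B$.

Assume (19) for $l-1$. All states have norm at most $B$, so scores lie in $[-B^3,B^3]$ and softmax denominators lie in $[e^{-B^3},e^{B^3}]$. Each layer is built from sums, averages, and the following maps: bilinear products, the exponential, division by the denominator, $\varsigma$, and $\phi$. On the relevant convex sets, all of these satisfy the hypothesis of Lemma 1 with some $b=b(B)$.

Below, $K_1$ denotes constants that depend only on $B$. By Lemma 1, the summand for a pair of positions $(a,a')$ has seminorm at most $K_1([x_a]_j+[x_{a'}]_j)$. Averaging over $a'$, and dividing in the case of a softmax head, gives
$$[o_{m,a}]_j\le K_1\Big([x_a]_j+\sum_{a'}\pi^{(m)}_{aa'}[x_{a'}]_j\Big).$$
Summing the heads and applying $\phi$ gives
$$[x_a^{(l)}]_j\le K_1\Big([x_a^{(l-1)}]_j+\sum_{a'}\bar\pi^{(l)}_{aa'}[x_{a'}^{(l-1)}]_j\Big).$$
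Each use of Lemma 1 is permitted for large $K_0$, because every intermediate quantity satisfies
$$\sum_j[\,\cdot\,]_j\le K_1K_0^lr\le K_1K_0^{-2}\le1/(2b).$$
Taking also $K_0\ge2K_1$ proves (19). One more use of Lemma 1 gives $[\eta_i]_j\le4BK_0^{L+1}r\,\Omega^{(L)}_{ij}$.

It remains to pass to the loss. For complex $\|\zeta\|\le1/(2B_t)$, the function
$$A_i(\eta+\zeta)-A_i(\eta)=\log\mathbb E_\eta e^{\zeta^\top t_i}$$
is holomorphic and bounded by a universal constant. By Cauchy's estimates, the map $(\eta,t)\mapsto A_i(\eta)-\eta^\top t$ has $k$th derivative at most $k!(cBB_t)^k$ on $\{\|\eta\|\le B,\ \|t\|\le B_t\}$. Also $[t_i(y_i)]_j\le2B_tr\,\mathbf 1\{i=j\}$.

Take $r=1/(K^{L+1}B_t^2)$ with $K=K(B)$ large. Lemma 1 applies and gives
$$[\ell_{\theta,i}]_j\le4cBB_t\,r\,\big(4BK_0^{L+1}\Omega^{(L)}_{ij}+2B_t\mathbf 1\{i=j\}\big).$$
The matrix on the right has row and column sums at most one. Finally, $|\ell_{\theta,i}|\le2BB_t$. ∎

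## G Proof of Proposition 2

*Proof.* Put $\varepsilon=4/I$. For $\sigma=\pm1$, draw each sequence from the law on $\{\pm1\}^I$ proportional to $\exp(\sigma\varepsilon\mathbf 1\{\sum_jy_j=0\})$.

Uniform attention computes $\bar z=I^{-1}\sum_{j\ne i}y_j$, an odd multiple of $1/I$. The true natural parameter is $\sigma\varepsilon/2$ at $\bar z=-1/I$, is $-\sigma\varepsilon/2$ at $\bar z=1/I$, and is zero otherwise. It therefore equals
$$\sigma\big[(\bar z+3/I)_+-3(\bar z+1/I)_++3(\bar z-1/I)_+-(\bar z-3/I)_+\big].$$

Under the uniform law, the events $\{\sum_jy_j=0\}$ and $\{|\bar z|=1/I\}$ have probability of order $I^{-1/2}$. The two laws of one sequence thus have KL divergence $O(\varepsilon^2I^{-1/2})=O(1/F)$. Both have density at least $1/e$ with respect to the uniform law.

Fix a site $i$ of $Y^T$. For the sequences other than the one containing this site, the total divergence is $O(1)$. The inequality $\int\min(dP,dP')\ge\frac12e^{-\mathrm{KL}(P\|P')}$ (Tsybakov, 2009, Lemma 2.6) shows that their two laws have overlap at least $c$. By independence, the two laws of $(Y,Y^T)$ have overlap at least $cI^{-1/2}$ on the event $\{|\bar z|=1/I\}$.

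On that event, the true conditional means are $\pm\tanh(\varepsilon/2)$. The KL losses of any prediction under the two laws therefore sum to at least $c\varepsilon^2$. Averaging over sites and over $\sigma$, the risk is at least $cI^{-5/2}$. Since $N=FI$ is of order $I^{7/2}$, this is $cN^{-5/7}$. ∎
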